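# PCOM: The Price of Unit-Level Privacy in Collaborative Online Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated monitoring selects at most $M$ of $N$ units in each of $T$ trials while the data stay with the units. Local storage does not by itself protect a unit, because its use of the shared budget shows in the schedules of the others. We study the regret caused by $(\varepsilon,\delta)$ joint differential privacy for each unit's entire record. Rewards are linear with Gaussian noise, features and coefficients lie in the unit ball of $\mathbb R^p$, and the coefficients share an unknown representation of rank $K$. Our minimax rates hold up to logarithmic factors for $N\ge 2M$, $\varepsilon\le 1/2$ and $0<\delta\le 1/(100M^2)$.

With public features and $T\ge N^3p$, the optimal regret per trial is $K^{1/4}\sqrt{M/\varepsilon}$ whenever $p\sqrt K\le\varepsilon M$. In the same setting without a shared representation ($K=p$), it is $\min\{M,\ p^{1/4}\sqrt{M/\varepsilon},\ (M^2/\varepsilon)^{1/3}\}$ for every $p$. For fixed $p$, we determine the minimax regret at every horizon. If the features are also private, it is of order $MT$ once $T\ge(\varepsilon M)^2$. The upper bounds use a secure aggregator, and the lower bounds hold even for centralized algorithms.

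## I. Introduction

Healthcare and engineering systems often have many more processes to watch than they can afford to measure. Collaborative online monitoring lets these processes share a low-rank model and learns which of them deserve the available resources [1], [2]. Because the measurements may be medical records, the FCOM framework [1] keeps them local and sends only scores and statistics to a server. Its experiments suggest that this protection costs little regret.

Keeping data local is not a formal guarantee, and the budget creates a further leak that encryption cannot remove. If exactly $M$ units are monitored in every trial, the schedules of any $N-1$ units determine the schedule of the remaining one. For an effective algorithm, that schedule indicates when the unit was at high risk. A private and effective system must therefore leave some capacity idle. The basic design questions are how much reward this costs and whether a shared representation reduces the loss.

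One could add fresh noise to the demand in every trial. This wastes about $\sqrt T/\varepsilon$ slots per trial and becomes useless after $(\varepsilon M)^2$ trials. General query-release methods [11] avoid the growth in $T$, but their error scales with $\sqrt N$, which can exceed the entire budget of a large population.

We propose private collaborative online monitoring (PCOM) and prove lower bounds for all private algorithms. The contributions are as follows. Rates ignore logarithmic factors and assume $N\ge2M$, $\varepsilon\le1/2$ and $0<\delta\le1/(100M^2)$.

- We determine the long-run price of privacy with public features. For $T\ge N^3p$ and $p\sqrt K\le\varepsilon M$, it is $K^{1/4}\sqrt{M/\varepsilon}$ per trial, although the representation is unknown. We also determine it for $K=p$ in every dimension.
- For fixed $p$, we determine the minimax regret at all horizons, with either public or private features.
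- We develop an event-triggered allocation procedure whose idle capacity depends only logarithmically on the population size. It respects the budget on every input.
- We prove that every private algorithm that always fills all $M$ slots has worst-case regret $\Omega(MT)$.

## II. Related work

### A. Online monitoring

Selective sensing [3], CL-UCB [2] and FCOM [1] allocate a fixed budget using a model shared across units. Contextual combinatorial semi-bandits cover more general reward classes [4]. These works give no differential privacy guarantee. We use the model of [1], except that slots may remain idle.

### B. Private online learning and allocation

Private bandit algorithms usually protect a user who appears once [5], [6], or a client that selects its own actions [7]. In monitoring, the protected party is an arm that competes with the others throughout the horizon.

Joint differential privacy is due to Kearns et al. [8]. Hsu et al. [9] achieve it by publishing private prices from which each participant computes its allocation, and we use this principle. Huang and Zhu [10] show that private packing needs a supply that grows with the square root of the number of resources. Our $T^{3/2}/\varepsilon$ term is the counterpart of their result, with one resource per trial.

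Our upper bounds build on private multiplicative weights [11], weighted majority [12], and threshold tests that charge only the individuals involved [13], [14]. Ghazi et al. [15] obtain relative-error guarantees for a query family given in advance. Our queries arrive online, and we handle them by moving frequently charged units through a sequence of shrinking tiers.

Our lower bound uses fingerprinting [16], [17] and Hadamard queries [18]. Combining fingerprinting with reconstruction gives the fourth-root dependence on dimension in query release [16], [19]. A monitoring algorithm need not answer a prescribed query accurately, since it can cheaply misallocate units with small reward gaps. We therefore apply fingerprinting directly to the idle capacity.

## III. Method

### A. Problem Statement

There are $N$ units and a budget $1\le M\le N$. Unit $i$ has features $x_{it}\in\mathbb R^p$ with $\|x_{it}\|\le1$. The features are arbitrary, fixed in advance, and revealed in trial $t$. The reward is

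$$y_{it}=f_{it}+\xi_{it},\qquad f_{it}=x_{it}^\top\beta_i,\qquad \beta_i=Qc_i .$$

Here $Q\in\mathbb R^{p\times K}$ has orthonormal columns, $\|c_i\|\le1$, and the $\xi_{it}$ are independent standard normal variables. The rank bound $K$ is known, but $Q$ and the $c_i$ are not.

The algorithm chooses $a_{it}\in\{0,1\}$ with $\sum_i a_{it}\le M$ and observes $y_{it}$ only if $a_{it}=1$. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|S|\le M}\sum_{i\in S}f_{it}-\sum_i a_{it}f_{it}\Big).$$

With **public features**, the record of unit $i$ is $(y_{it})_{t\le T}$. This covers features computed from time and public covariates. With **private features**, the record is $(x_{it},y_{it})_{t\le T}$. Let $a_{-i}$ denote the complete schedules of all units other than $i$.

**Definition 1 (joint privacy [8]).** An algorithm is *private* if, for every $i$, every two inputs that differ only in the record of $i$, and every event $E$, the two output laws satisfy

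$$\mathbb P(a_{-i}\in E)\le e^\varepsilon\,\mathbb P'(a_{-i}\in E)+\delta .$$

The inputs in this definition need not follow the reward model. Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le1/(100M^2)$. We set

$$\ell=\ln(100pN^3T^2/\delta),$$

and $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

PCOM uses a secure aggregator that counts requests, adds noise, and reveals only the outputs specified below. The server sees these outputs but no individual scores or visits. Each unit computes its own monitoring decision.

### B. Private Collaborative Online Monitoring

#### 1) Representation-based modeling of demand

In each trial, unit $i$ computes a *level* $v_{it}\in\{0,\ldots,5N\}$, which is a discretized score. A *cutoff* is a pair $(v,j)\in[5N]\times[N]$. Unit $i$ *requests* at this cutoff if $v_{it}>v$, or if $v_{it}=v$ and $i\le j$. We order cutoffs by decreasing $v$ and then increasing $j$, so each step adds at most one request.

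The server looks for a cutoff with nearly $M$ requests. It can forecast these counts when the levels have a short description.

**Definition 2.** An *$(H_0,H_1)$-code* consists of finite sets $\Omega_0,\Omega_1$ with $\ln|\Omega_j|\le H_j$, together with a decoder. The decoder maps a common string in $\Omega_0$, an individual string in $\Omega_1$, a unit, and the current public information to a level.

The code is *valid* on a run if there are $\omega^*\in\Omega_0$ and $\omega_1,\ldots,\omega_N\in\Omega_1$ whose decoded levels are correct for all but $5\ell\sqrt M$ units in every trial.

These strings may be chosen in hindsight, and no participant needs to know them. In the low-rank model, the common string describes $Q$ and the individual string describes $c_i$.

#### 2) PCOM algorithm

Units are divided into tiers. In a *test*, the server names a cutoff, a tier, and a set $\mathcal B\subseteq\mathbb R$. The aggregator counts the $q$ requesting units in that tier. It forms $\tilde q$ by adding fresh Laplace noise of scale $g/\ell$, with the noise clipped to $[-g,g]$.

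If $\tilde q\in\mathcal B$, the aggregator raises an *alarm*, publishes $\tilde q$, and records one *charge* against each counted unit. Otherwise it publishes only that there was no alarm. Let $M_t\le M$ be the public capacity available in trial $t$.

The **direct version** uses a single tier and

$$g=\varepsilon^{-1}\sqrt{1800(T+\ell)\ell^3}.$$

It tests the cutoffs in order with $\mathcal B=(M_t-g,\infty)$. It accepts cutoffs until the first alarm and then stops.

The **tiered version** takes a code as input. For a sufficiently large absolute constant $C$, it sets

$$g=C\ell^2\Big(\frac{\sqrt{1+H_0}}{\varepsilon}+(1+H_1)^{1/4}\sqrt{\frac M\varepsilon}\Big),\tag{1}$$

$$D=1+\lceil\log_2(N/M)\rceil,\qquad \tau=\Big\lceil16H_0+\frac{160M^2(H_1+3\ell)}{g^2}\Big\rceil .\tag{2}$$

If $g>M$, it accepts no cutoff. Otherwise it uses the following updates.

**Step-1 Local update:** Every unit starts in tier 1. After $\tau$ charges in its current tier, it moves to the next tier. Moves take effect after all tests at the current cutoff. A unit that leaves tier $D$ retires and makes no further requests.

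**Step-2 Global update:** Let $\mathcal R$ be the set of triples $(i,\omega',I)$, where $i\in[N]$, $\omega'\in\Omega_1$, and $I$ is an interval of (trial, cutoff) pairs. A triple is *active under $\omega\in\Omega_0$* if the current pair lies in $I$ and unit $i$ would request with the level decoded from $(\omega,\omega')$.

For each tier $d$ and each $\omega$, the server keeps a vote, initially 1, and weights on $\mathcal R$, initially $1/|\mathcal R|$. The forecast $\hat q_{d,\omega}$ is the total weight of the active triples. Let $\hat q_d$ be a vote-weighted median of these forecasts. The server tests tier $d$ with

$$\mathcal B=\{z:|z-\hat q_d|>3g\}.$$

After an alarm, it *corrects* every $\omega$ with $|\tilde q-\hat q_{d,\omega}|>3g$. A correction halves the vote and multiplies the active weights by $\exp(\pm g/(8M))$, with the sign of $\tilde q-\hat q_{d,\omega}$.

**Algorithm 1: One trial of tiered PCOM**

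1. Each unit computes its level.
2. For each cutoff in order:
   - Test all tiers and apply Steps 1 and 2.
   - Estimate each tier's count by $\tilde q$ after an alarm and by $\hat q_d$ otherwise.
   - If the estimates sum to more than $M_t-4gD$, stop. Otherwise accept the cutoff.
3. Monitor the unretired units that request at the last accepted cutoff, if there is one.

The direct version uses the same last step.

**Lemma 1.** *Suppose each unit's behavior is determined by its own record and public information, and no unit can receive more than $A$ charges. If $\varepsilon^2g^2\ge1800(A+\ell)\ell^3$, then the published transcript is $(\varepsilon,\delta)$-differentially private and Definition 1 holds.*

Both versions select units in decreasing order of level. We say that a trial has *slack $\sigma$* if the procedure selects either every unit of positive level or at least $M_t-\sigma$ units.

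**Proposition 1.** *Both versions are private and respect the capacity on every input. The direct version has slack $\tilde O(\sqrt T/\varepsilon)$. On every run on which its code is valid, the tiered version has slack*

$$\tilde O\Big(\frac{\sqrt{1+H_0}}{\varepsilon}+(1+H_1)^{1/4}\sqrt{\frac M\varepsilon}\Big)$$

*in all trials.*

#### 3) Monitoring strategy design

It remains to choose the levels. For a set of observations from one unit, write $V=I+\sum xx^\top$ and $\hat\beta=V^{-1}\sum xy$.

**Local UCB.** The unit uses all its observations. With $\alpha=1+\sqrt{(p+2)\ell}$, it stores $\hat\beta$ and $P=\alpha V^{-1/2}$, rounding their entries to multiples of $1/(2pM)$. It refreshes this pair whenever $\det V$ has more than doubled since the last refresh. Its level is

$$v_{it}=\big\lceil M(x_{it}^\top\hat\beta+\|Px_{it}\|)\big\rceil+1,$$

clipped to $[0,M]$. Here $M_t=M$.

**Public exploration.** This strategy requires public features and follows the "knows what it knows" principle [20]. A unit uses only its exploration observations. It is *ready* if

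$$(1+\sqrt{2\ell})\,\|x_{it}\|_{V^{-1}}\le 1/N .$$

Unready units have level zero. Up to $M$ of them are explored, in order of index, and $M_t$ is the remaining capacity. This schedule depends only on the features.

A ready unit computes $\hat f_{it}=x_{it}^\top\hat\beta$ and uses one of two rules with resolution $h\in[1/N,1]$.

- *Rounding:* Set $v_{it}=\lceil\hat f_{it}/h+\zeta_{it}\rceil$, where the $\zeta_{it}$ are public, independent and uniform on $[0,1]$.
- *Perceptron:* Maintain a vector $\theta_i$, initially zero. While $|\hat f_{it}-x_{it}^\top\theta_i|>2h$, add $h\,\mathrm{sign}(\hat f_{it}-x_{it}^\top\theta_i)x_{it}$ to $\theta_i$, allowing at most $h^{-2}$ additions over the horizon. Set $v_{it}=\lceil x_{it}^\top\theta_i/h\rceil$.

In both cases, the level is clipped to $[0,5N]$.

### C. Regret Analysis

Define

$$G(d)=\min\Big\{M,\ \frac{\sqrt T}{\varepsilon},\ d^{1/4}\sqrt{\frac M\varepsilon},\ \Big(\frac{M^2}{\varepsilon}\Big)^{1/3}\Big\}.$$

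**Theorem 1 (upper bounds).** *Each of the following bounds is attained by a private algorithm that always respects the budget.*

*(a) With private or public features, $R(T)=\tilde O\big(p\sqrt{MNT}+T^{3/2}/\varepsilon\big)$.*

*(b) With public features, $R(T)=\tilde O\big(p\sqrt{MNT}+Tp^{3/4}\sqrt{M/\varepsilon}\big)$.*

*(c) With public features,*

$$R(T)=\tilde O\Big(T\min\Big\{G(p),\ G(K)+\frac{\sqrt{Kp}}{\varepsilon}\Big\}+N^3p\Big).$$

**Theorem 2 (lower bounds).** *Let $N\ge2M$. Every private algorithm, centralized or not, has worst-case regret $\Omega(\min\{MT,\sqrt{MNT}\})$. Its worst-case regret is also:*

*(a) $\Omega(TG(K))$ with public features;*

*(b) $\Omega\big(TG(K)/\log^{5/2}(2M)\big)$ even if all units have the same public feature vector in each trial, provided $K\ge2\log_2M+4$;*

*(c) $\Omega(T\min\{M,\sqrt T/\varepsilon\})$ with private features;*

*(d) $\Omega(MT)$ if it always monitors exactly $M$ units, even with public features and $p=K=1$.*

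All proofs are in the Appendix. Comparing the two theorems gives the following rates.

**Corollary 1.** *For $N\ge2M$, the minimax private regret is as follows, up to powers of $\ell$.*

| Features | Conditions | Minimax regret |
|---|---|---|
| Public | $T\ge N^3p$ and $p\sqrt K\le\varepsilon M$ | $TK^{1/4}\sqrt{M/\varepsilon}$ |
| Public | $T\ge N^3p$ and $K=p$ | $T\min\{M,\ p^{1/4}\sqrt{M/\varepsilon},\ (M^2/\varepsilon)^{1/3}\}$ |
| Public | fixed $p$, any $T$ | $\min\{MT,\ \sqrt{MNT}+T\min(\sqrt T/\varepsilon,\sqrt{M/\varepsilon})\}$ |
| Private | fixed $p$, any $T$ | $\min\{MT,\ \sqrt{MNT}+T^{3/2}/\varepsilon\}$ |

For the first row, the conditions imply $G(K)=K^{1/4}\sqrt{M/\varepsilon}\ge\sqrt{Kp}/\varepsilon$.

The formula for $G$ has a simple interpretation. At a loss of $g$ per trial, the allocation must respond to about $\nu=(M/g)^2$ groups of units and about $\min\{K,\nu\}$ coordinates per group. Further coordinates have reward gaps too small to matter. Privacy requires $\varepsilon^2g^2$ to be at least of the order of the product of these two numbers, capped at $T$.

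Theorem 2(d) applies to any selection rule that fills the budget, including those of [1], [2]. Adding noise to the scores and statistics of such a rule cannot give both privacy and sublinear worst-case regret. With idle slots, the long-run loss under the conditions of the first row is a fraction $\tilde O(K^{1/4}/\sqrt{\varepsilon M})$ of the budget.

The direct version with local UCB runs in polynomial time. The tiered version enumerates $\Omega_0\times\mathcal R$. With the rounding rule, this takes polynomial time for fixed $p$, but it is exponential in general.

## IV. Conclusions & future work

Under a hard budget, unit-level privacy has a persistent worst-case cost. With public features and a sufficiently large budget, this cost is governed by the rank of the shared representation. With arbitrary private features, it eventually reaches a constant fraction of the budget.

Several questions remain open. When $K\ll p$ and $p\sqrt K>\varepsilon M$, we do not know whether the term $\sqrt{Kp}/\varepsilon$ is necessary. The exploration cost $N^3p$ has not been optimized. Special feature sequences, such as low-degree polynomials in time, may admit a smaller price. Our upper bounds also rely on a secure aggregator.

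## Appendix

We use three facts from [21] about ridge regression with predictable features of norm at most one. With probability at least $1-e^{-\ell}$, at all times,

$$\|\hat\beta-\beta\|_V\le1+\sqrt{\ln\det V+2\ell}.\tag{3}$$

If $V_s$ is the matrix before observation $s$, then

$$\sum_s\|x_s\|_{V_s^{-1}}^2\le2\ln\det V_{\mathrm{final}}\le2p\ell.\tag{4}$$

Finally, $V\succeq V'\succ0$ implies

$$\|x\|^2_{V'^{-1}}\le\frac{\det V}{\det V'}\,\|x\|^2_{V^{-1}}.\tag{5}$$

### A. Proof of Lemma 1

This is a version of the individual charging principle [13], [14]. We include a proof.

Fix the public randomness and two inputs that differ in the record of $i$. First suppose the noise is not clipped. Given a transcript prefix, all other units behave identically under the two inputs. Call the next test *relevant* if it counts $i$ under at least one input. Relevance is determined by the prefix, and every transcript contains at most $2A$ relevant alarms. An irrelevant test has the same output law under both inputs.

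Put $\varepsilon_0=\ell/g$ and $s=2\ell/\varepsilon$. Then $s\ge1$, and the hypothesis gives $s\varepsilon_0\le1/15$.

For a relevant test, let $\mathbb P,\mathbb P'$ be the two output laws and let $\pi,\pi'$ be the alarm probabilities. The counts differ by at most one, so the likelihood ratio $L=d\mathbb P/d\mathbb P'$ lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. In particular, $|L-1|\le2\varepsilon_0$, $\pi'\le e\pi$ and $|\pi-\pi'|\le2\varepsilon_0\pi$. Separating the alarm outputs from the single no-alarm output gives

$$\mathbb E'(L-1)^2\le4\varepsilon_0^2\pi'+2\varepsilon_0|\pi-\pi'|\le15\varepsilon_0^2\pi .$$

Taylor's theorem and $\mathbb E'L=1$ yield

$$\mathbb EL^s=\mathbb E'L^{s+1}\le1+es^2\,\mathbb E'(L-1)^2\le1+41s^2\varepsilon_0^2\pi .$$

Let $\kappa=225s^2\varepsilon_0^2\le1$. Since $L^s\ge1/e$,

$$\mathbb E\big[L^se^{-\kappa\mathbf 1\{\mathrm{alarm}\}}\big]\le1+41s^2\varepsilon_0^2\pi-\frac{\kappa\pi}{2e}\le1 .$$

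Iterating over the tests, the log-likelihood ratio $Z$ of the whole transcript satisfies $\mathbb Ee^{sZ}\le e^{2A\kappa}\le e^\ell$. Hence $\mathbb P(Z>\varepsilon)\le e^{-\ell}$, and the unclipped transcript is $(\varepsilon,e^{-\ell})$-differentially private.

There are at most $5N^2TD\le10N^3T$ tests. Each noise variable is clipped with probability $e^{-\ell}$, so clipping changes each transcript law by at most $\delta/10$ in total variation. The additive privacy error is therefore at most $e^{-\ell}+(1+e^\varepsilon)\delta/10\le\delta$.

Finally, $a_{-i}$ is a function of the transcript, the public information, and the records of the other units. This proves Definition 1. ∎

### B. Proof of Proposition 1

**Direct version.** There is at most one alarm per trial, so Lemma 1 applies with $A=T$. An accepted cutoff has $q\le\tilde q+g\le M_t$. At an alarm, $q>M_t-2g$, and the preceding cutoff has at most one request fewer. Thus the slack is $2g+1$.

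**Privacy and capacity of the tiered version.** If $g>M$, all claims are immediate, so assume $g\le M$. A unit receives at most $D\tau$ charges, and $D\le\ell$. Equations (1) and (2) imply the hypothesis of Lemma 1 when $C$ is large enough.

The estimate of each tier's count has error at most $4g$, whether or not the code is valid. Every accepted cutoff therefore has at most $M_t$ requests. It follows that every tested cutoff has at most $M+1\le2M$ requests.

A rejected cutoff has more than $M_t-8gD$ requests. If no unit retires, the slack is thus $8gD+1$. It remains to show that no unit retires when the code is valid.

**Corrections of the true common string.** Put $N_d=M2^{D-d}$, so that $N_1\ge N$ and $N_D=M$. Suppose at most $N_d$ units ever enter tier $d$. For each of them, take the triple consisting of the unit, its string $\omega_i$, and the interval it spends in that tier. Let $\mathcal R^*$ be the set of these triples, omitting empty intervals.

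At a test of tier $d$, let $q^*$ be the number of triples in $\mathcal R^*$ that are active under $\omega^*$. Validity gives $|q^*-q|\le5\ell\sqrt M\le g$. Therefore $q^*\le3M$ and $|q^*-\tilde q|\le2g$.

For the weights $w$ belonging to $(d,\omega^*)$, define

$$\Psi=\sum_{r\in\mathcal R}w(r)-\sum_{r\in\mathcal R^*}\big(1+\ln w(r)\big).$$

This is nonnegative. Its initial value is at most $1+N_d\ln|\mathcal R|\le N_d(H_1+3\ell)$.

Write $\hat q=\hat q_{d,\omega^*}$ and $\gamma=g/(8M)$. An upward correction implies $\hat q\le q^*-g$, and it changes $\Psi$ by

$$\hat q(e^\gamma-1)-\gamma q^*\le-\gamma g+3M\gamma^2\le-\frac{g^2}{16M}.$$

A downward correction implies $\hat q\ge q^*+g$, and it changes $\Psi$ by

$$\gamma q^*-\hat q(1-e^{-\gamma})\le\gamma q^*-(q^*+g)\Big(\gamma-\frac{\gamma^2}{2}\Big)\le-\frac{g^2}{16M}.$$

Thus the number $J^*$ of corrections of $\omega^*$ is at most $16MN_d(H_1+3\ell)/g^2$.

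**Shrinking tiers.** Let $J_d$ be the number of alarms in tier $d$. By the median property, each alarm corrects strings holding at least half of the vote. The total vote then shrinks by a factor of at most $3/4$. Hence $2^{-J^*}\le e^{H_0}(3/4)^{J_d}$, which gives

$$J_d\le4H_0+\frac{40MN_d(H_1+3\ell)}{g^2}\le\frac{N_d\tau}{4M}.$$

Each alarm charges at most $2M$ units. At most $2MJ_d/\tau\le N_d/2$ units can therefore leave the tier. By induction, at most $N_d$ units enter tier $d$ for every $d\le D$. In the last tier, $J_D\le\tau/4$, so no unit retires. ∎

### C. Proof of Theorem 1

Monitoring nobody has regret at most $MT$. This proves all three bounds if $\varepsilon M<1$, so assume $\varepsilon M\ge1$. Then $1/\varepsilon\le\sqrt{M/\varepsilon}$. The failure events below have total probability at most $1/T$ and contribute at most $2M$ to the regret, which the stated bounds absorb.

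**Parts (a) and (b).** Use local UCB, and suppose (3) holds for every unit. Rounding the stored pair changes the score by at most $1/M$. Thus $u_{it}=v_{it}/M$ satisfies $\max\{f_{it},0\}\le u_{it}\le1$. If $v_{it}>0$, then (5) gives

$$u_{it}-f_{it}\le2\sqrt2\,\alpha\|x_{it}\|_{V^{-1}}+3/M,$$

where $V$ is the unit's current matrix.

With slack $\sigma$, the regret of a trial is at most $\sigma+\sum_i a_{it}(u_{it}-f_{it})$. There are at most $MT$ observations, so (4) and Cauchy–Schwarz give

$$R(T)=O\big(p\ell\sqrt{MNT}+T(\sigma+1)\big).$$

The direct version now proves (a).

For (b), a unit stores $O(p\ell)$ pairs over the horizon. Each has $p^2+p$ rounded entries of magnitude $O(\alpha)$. These pairs, their starting times and the public features determine all of the unit's levels. They form a valid code with $H_0=0$ and $H_1=O(p^3\ell^2)$. Proposition 1 proves (b).

**Part (c): estimation and allocation.** Use public exploration. By (4), the total number of explorations is $O(N^3p\ell^2)$.

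The exploration design is deterministic. The error $\hat f_{it}-f_{it}$ is therefore Gaussian, and both its absolute mean and its standard deviation are at most $\|x_{it}\|_{V^{-1}}$. Except with probability $2NTe^{-\ell}$, every ready unit satisfies

$$|\hat f_{it}-f_{it}|\le1/N\le h.\tag{6}$$

Under (6), every perceptron addition has the sign of $x_{it}^\top(\beta_i-\theta_i)$, and this quantity has magnitude at least $h$. The addition reduces $\|\beta_i-\theta_i\|^2$ by at least $h^2$. The limit on additions is therefore never binding.

For either rule, put $u_{it}=hv_{it}$. Every ready unit has $f_{it}\le u_{it}+4h$, and every unit of positive level has $u_{it}\le f_{it}+4h\le5$.

Let $e_t$ be the number of explorations in trial $t$. If $e_t=M$, the regret is at most $2e_t$. Otherwise all unready units are explored. Let $S$ be the set selected by the cutoff. The optimal reward is at most

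$$e_t+4hM+\sum_{i\in S}u_{it}+5(e_t+\sigma),$$

while the algorithm earns at least $\sum_{i\in S}u_{it}-4hM-e_t$. Consequently,

$$R(T)=O\big(T(hM+\sigma)+N^3p\ell^2\big).\tag{7}$$

**Part (c): choice of code.** We apply (7) in four ways.

1. Use rounding with $h=1/M$ and the direct version. Then $hM+\sigma=\tilde O(\sqrt T/\varepsilon)$.

2. Use rounding with $h=1/\sqrt M$. Let $\Omega_0$ be a $1/(2N)$-net of the operator-norm unit ball in $\mathbb R^{p\times K}$, and let $\Omega_1$ be such a net of the unit ball in $\mathbb R^K$. The volume bound gives $H_0\le Kp\ell$ and $H_1\le K\ell$.

   For a ready unit, the decoder applies the rounding rule to $x_{it}^\top Q'c_i'$. For an unready unit, it returns zero. With the nearest net points, $|x_{it}^\top Q'c_i'-\hat f_{it}|\le2/N$.

   The estimates are independent of the offsets $\zeta_{it}$. Given the estimates, decoding errors are thus independent and have probability at most $2\sqrt M/N$ each. By a Chernoff bound, every trial has at most $4\sqrt M+\ell$ errors, except with probability $Te^{-\ell}$. The code is then valid, and
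   $$hM+\sigma=\tilde O\big(K^{1/4}\sqrt{M/\varepsilon}+\sqrt{Kp}/\varepsilon\big).$$

3. Use the same construction with a net for $\beta_i$ itself. Then $H_0=0$ and $H_1\le p\ell$, so $hM+\sigma=\tilde O(p^{1/4}\sqrt{M/\varepsilon})$.

4. Use the perceptron rule with $h=(\varepsilon M)^{-1/3}$. The times and signs of a unit's additions, together with the public features, determine its levels exactly. Thus $H_0=0$ and $H_1\le h^{-2}\ln(2T+1)$. This gives $hM+\sigma=\tilde O((M^2/\varepsilon)^{1/3})$.

The best of these four choices and monitoring nobody proves (c). ∎

### D. Proof of Theorem 2

#### 1) A family of instances

Choose an integer $k\ge1$ and a power of two $B=2^r\le M$. Take $n=B\lfloor M/B\rfloor\ge M/2$ *sensitive* units and divide them equally into blocks indexed by $b\in\{0,1\}^r$. All other units, of which there are at least $M$, have a common mean reward $f_0\ge1/4$.

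Draw independent uniform variables $\mu_{bj}\in[-1,1]$ for $j\in[k]$. Given $\mu$, each sensitive unit $i$ in block $b$ receives independent signs $z_{ij}$ with means $\mu_{bj}$. Its record will depend only on its own signs and noise.

A *cycle* consists of $\rho kB$ trials indexed by

$$t=(j,s,o)\in[k]\times\{0,1\}^r\times\{0,\ldots,\rho-1\},$$

where $1\le\rho\le M$. Put $\phi_{bt}=(-1)^{\langle b,s\rangle+o}$, with the inner product taken over the integers.

Our instances will satisfy $|f_{it}-f_0|\ge h$ for sensitive units. Their optimal decisions will have the form

$$a^*_{it}:=\mathbf 1\{f_{it}>f_0\}=\bar a_{bt}+\tfrac12\chi_{bt}\phi_{bt}z_{ij}.\tag{8}$$

Here $\bar a_{bt}\in[0,1]$ and $\chi_{bt}\in\{0,1\}$ are deterministic. For each $(b,j,s)$, exactly one value of $o$ has $\chi_{bt}=1$.

Let $I_t$ be the number of idle slots. The regret of trial $t$ is exactly

$$f_0I_t+\sum_{i\text{ sensitive}}|f_{it}-f_0|\,|a_{it}-a^*_{it}|.\tag{9}$$

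#### 2) Idle capacity or misallocation

**Lemma 2.** *Let $\Gamma=\min\{M/\sqrt B,\sqrt{kB}/\varepsilon\}$ and $\eta=10^{-5}$. In any cycle, a private algorithm violates at least one of*

$$\mathbb E\sum_tI_t\le\frac{\eta kB\Gamma}{\rho},\qquad \mathbb E\sum_t\sum_{i\text{ sensitive}}|a_{it}-a^*_{it}|\le\eta nkB.\tag{10}$$

*Proof.* Suppose both inequalities hold. Sums over $i$ below range over sensitive units, and $b$ denotes the block of $i$. Since $1\le\Gamma\le M$, the integer $\lambda=\lceil\Gamma\rceil$ is at most $\min\{2\Gamma,M\}$.

The schedules of the other units determine

$$J_{it}=\min\Big\{M-\sum_{l\in[N]\setminus\{i\}}a_{lt},\ \lambda\Big\}=\min\{I_t,\lambda\}+a_{it}\mathbf 1\{I_t<\lambda\}.$$

Put $e_{it}=a_{it}\mathbf 1\{I_t<\lambda\}-a^*_{it}$. Markov's inequality and (10) give

$$\mathbb E\sum_{i,t}|e_{it}|\le2\eta nkB.\tag{11}$$

Define

$$U_{bj}=\sum_{s,o}\phi_{bt}\min\{I_t,\lambda\},\qquad F_{ij}=\sum_{s,o}\phi_{bt}(J_{it}-\bar a_{bt}).$$

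The vector $F_i=(F_{ij})_{j\le k}$ is a function of $a_{-i}$. By (8),

$$F_{ij}=\frac B2z_{ij}+U_{bj}+\sum_{s,o}\phi_{bt}e_{it}.\tag{12}$$

Parseval's identity for the characters $(-1)^{\langle b,s\rangle}$, followed by Cauchy–Schwarz in $o$, gives

$$\mathbb E\sum_{b,j}U_{bj}^2\le B\rho\lambda\,\mathbb E\sum_tI_t\le2\eta kB^2\Gamma^2.\tag{13}$$

We now bound the expected sum of $W_i=\sum_j(z_{ij}-\mu_{bj})F_{ij}$ in two ways.

*Lower bound.* Given $z$, the schedules are independent of $\mu$. Differentiating the probability of $z$ shows that

$$\mathbb E\Big[U_{bj}\sum_{i\in b}(z_{ij}-\mu_{bj})\ \Big|\ \mu\Big]=(1-\mu_{bj}^2)\frac{\partial}{\partial\mu_{bj}}\mathbb E[U_{bj}\mid\mu].$$

By integration by parts, the expectation of this expression is $2\mathbb E[\mu_{bj}U_{bj}]$. This is the fingerprinting identity [17].

We have $\mathbb E\mu_{bj}^2=1/3$ and $\sqrt B\,\Gamma\le2n$. Therefore Cauchy–Schwarz and (13) give

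$$2\Big|\mathbb E\sum_{b,j}\mu_{bj}U_{bj}\Big|\le4\sqrt\eta\,nkB.$$

Since $\mathbb E[(z_{ij}-\mu_{bj})z_{ij}]=2/3$, equations (11) and (12) imply

$$\frac{\sum_i\mathbb EW_i}{nkB}\ge\frac13-4\eta-4\sqrt\eta>0.32.\tag{14}$$

*Upper bound.* Replace the record of $i$ by a fresh draw given $\mu$, and rerun the algorithm. Let $F_i'$ be the resulting vector. Set $W_i'=\sum_j(z_{ij}-\mu_{bj})F'_{ij}$, using the original signs.

Given $\mu$, these signs are independent of $F_i'$. Also, $F_i'$ has the same law as $F_i$. Thus $\mathbb EW_i'=0$ and $\mathbb E|W_i'|\le\mathbb E\|F_i\|$. Both $W_i$ and $W_i'$ are bounded in magnitude by $2k\rho B\lambda\le2kBM^2$.

Condition on $\mu$, the signs and both inputs, and apply Definition 1 to the positive and negative parts. Averaging gives

$$\mathbb EW_i\le e^\varepsilon\mathbb E(W_i')_+-e^{-\varepsilon}\mathbb E(W_i')_-+4\delta kBM^2\le\sinh(\varepsilon)\,\mathbb E\|F_i\|+0.04kB.$$

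By (11)–(13) and $\Gamma\le\sqrt{kB}/\varepsilon$,

$$\sum_i\mathbb E\|F_i\|\le\frac{nB\sqrt k}{2}+n\Gamma\sqrt{2\eta kB}+2\eta nkB\le nkB\Big(\frac12+\frac{\sqrt{2\eta}}{\varepsilon}+2\eta\Big).$$

For $\varepsilon\le1/2$, we have $\sinh\varepsilon\le1.05\varepsilon$. It follows that $\sum_i\mathbb EW_i/(nkB)<0.31$, which contradicts (14). ∎

If $\rho kB\le T$, repeat the cycle as often as possible and use zero features in the remaining trials. There are at least $T/(2\rho kB)$ cycles. Lemma 2 and (9) show that some instance has

$$R(T)=\Omega\Big(T\min\Big\{\frac{\Gamma}{\rho^2},\ \frac{hM}{\rho}\Big\}\Big).\tag{15}$$

#### 3) Choice of instances

Vectors below are padded with zeros to dimension $p$.

**Part (a).** Put $G=G(K)$, $\nu=(M/G)^2\ge1$ and $S=\max\{1,\varepsilon^2G^2\}$. The definition of $G$ gives $S\le\min\{T,K\nu,\nu^2\}$. Choose

$$k=\big\lfloor\min\{\max(1,\lfloor K/2\rfloor),\ \nu,\ S\}\big\rfloor,$$

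and let $B$ be the largest power of two not exceeding $\min\{\nu,S/k\}$. Then

$$k\le\nu,\qquad B\le\nu,\qquad S/6\le kB\le S.$$

Also $B\le M$: either $S=1$ and $B=1$, or $B\le\sqrt{\nu S}\le\varepsilon M$.

Take $\rho=1$ and $f_0=1/2$. If $K\ge2$, give sensitive units

$$\beta_i=\frac{(1,\ z_i/\sqrt k)}{\sqrt2},\qquad x_{it}=\frac{(1,\ \phi_{bt}\mathbf e_j)}{\sqrt2},$$

where $\mathbf e_j$ is the $j$th coordinate vector. Give all other units $\beta_i=x_{it}=(1,0)/\sqrt2$. The rank is at most $k+1\le K$.

If $K=1$, then $k=1$. Use the scalars $\beta_i=z_{i1}$ and $x_{it}=\phi_{bt}$ for sensitive units, and $\beta_i=1$, $x_{it}=1/2$ for the others.

In both cases, (8) holds with $\bar a_{bt}=1/2$ and $\chi_{bt}=1$, and the gap is at least $h=1/(2\sqrt k)$. The features do not depend on $z$. Since $hM\ge G/2$ and $\Gamma\ge G/\sqrt6$, equation (15) proves (a).

**Part (b).** Put $\bar\rho=1+\log_2M$. Choose $k$ and $B$ as above, but with $S=\max\{1,\varepsilon^2G^2/\bar\rho\}$. Set $\rho=r+1$ and $h=1/(7\rho\sqrt k)$. Then $\rho\le B\le M$ and $\rho kB\le T$. Give every unit the feature vector

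$$x_t=\big(\tfrac12,\ 2h\sqrt k\,\mathbf e_j,\ 4h\sqrt\rho\,s,\ -4ho\big).$$

Sensitive units have

$$\beta_i=\tfrac12\big(1,\ z_i/\sqrt k,\ b/\sqrt\rho,\ 1\big),$$

and the others have $\beta_i=\frac12(1,0,0,0)$. All norms are at most one, and the rank is at most $k+r+2\le K$. Here $f_0=1/4$, and sensitive units have

$$f_{it}=\tfrac14+h\big(z_{ij}+2(\langle b,s\rangle-o)\big).$$

If $o\ne\langle b,s\rangle$, the optimal decision does not depend on $z$. If $o=\langle b,s\rangle$, then $\phi_{bt}=1$ and $a^*_{it}=(1+z_{ij})/2$. Hence (8) holds with gap $h$. Since $\Gamma\ge G/\sqrt{6\bar\rho}$ and $hM\ge G/(7\rho)$, equation (15) proves (b).

**Part (c).** Take $B=\rho=1$, $k=T$, and the scalar coefficient $\beta_i=1$ for every unit. Sensitive units have private features $x_{it}=(1+z_{it})/2$, and the others have $x_{it}=1/2$. Then (8) holds with $h=f_0=1/2$, and $\Gamma=\min\{M,\sqrt T/\varepsilon\}$. Apply (15).

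**Part (d).** Use the scalar instance from part (a) with $k=B=\rho=1$. If the budget is always filled, the first inequality in (10) holds. The second must therefore fail in every trial, and (9) gives regret $\Omega(MT)$.

#### 4) The learning term

This standard bound does not use privacy. Form $M$ disjoint groups of $m=\lfloor N/M\rfloor\ge2$ units, and use the scalar feature $x_{it}=1$. Independently in each group, one uniformly chosen unit has mean $\Delta=\min\{1,\frac12\sqrt{m/T}\}$. All other units have mean zero.

For one group, let $Y$ be its total number of observations and let $X\le T$ be the number from its good unit. Let $X'$ count the good unit's observations among the group's first $T$ observations, ordered by trial and index. Then

$$Y-X\ge\min\{Y,T\}-X'\ge X-X'.$$

Compare the history up to the group's $T$th observation with the history when this group has no good unit. The divergence from the latter law, averaged over the choice of good unit, is at most $\Delta^2T/(2m)$. Pinsker's and Jensen's inequalities give

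$$\mathbb EX'\le\frac Tm+T\sqrt{\frac{\Delta^2T}{4m}}\le\frac{3T}{4}.$$

Summing $2X\le Y+X'$ over the groups shows that good units are observed at most $7MT/8$ times in expectation. The regret is therefore at least $\Delta MT/8=\Omega(\min\{MT,\sqrt{MNT}\})$. ∎
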